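# Near-Optimal Convergence Rates for Robust Optimization with Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Patrol planning in green security relies on a learned model of the attacker, and a plan should remain effective when that model is wrong. Kong et al. (2025) pose this as a zero-sum game over a KL ball of radius $\rho$ around a diffusion model. They show that a sampled double oracle method eventually stops near an equilibrium, but its batches keep growing and they give no bound on the number of iterations. We replace its subgame solver with soft cutting planes. For $K$ targets and a concave utility in $[0,1]$, we obtain an $\epsilon$-equilibrium with probability $1-\delta$ in $O(K\log(1/\epsilon)+\log(1/\delta))$ iterations, with a fixed batch size $O(1/\epsilon^2)$. The patrol strategy alone is cheaper. When $\epsilon^2\le\rho\le1$, it needs only $O\big(\log(1/\delta)/\epsilon^2+K\log(1/\epsilon)/(\sqrt\rho\,\epsilon)\big)$ samples from exponential tilts of the model, so the leading term does not depend on $K$. For $\epsilon^2\lesssim\rho\le1/10$, we prove that both sample complexities are optimal up to logarithms, and that this leading term is optimal up to a constant.

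## 1 Introduction

A defender in green security spreads limited patrol effort over many targets, guided by a forecast of where attacks will occur. Kong et al. (2025) produce this forecast with a diffusion model and guard against its errors by letting an adversary choose any nearby distribution. Their algorithm, DiffOracle, solves the resulting game by double oracle, with payoffs estimated by twisted Sequential Monte Carlo (SMC).

However, their main result (Theorem 5.2) leaves the cost of solving the game open. It states that DiffOracle stops almost surely and returns a $4\epsilon$-equilibrium with probability $1-\delta$. The proof uses compactness and yields no rate. Moreover, the stopping rule requires more than $1/(16\delta)$ iterations, and iteration $i$ draws $\Omega(i^3/\epsilon^2)$ samples from each of $i$ distributions.

In this work, we determine the sample complexity of the game up to logarithms. Two difficulties arise. First, equilibrium weights are chosen after the samples are seen, so they can overfit. We construct weights whose guarantee survives any errors that are small on average over the iterations. Second, estimating a payoff takes $1/\epsilon^2$ samples, and a search in $K$ dimensions appears to need $K$ such estimates. We show that the KL geometry turns payoff comparisons into likelihood-ratio tests, which take only about $1/(\sqrt\rho\,\epsilon)$ samples each.

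Our contributions are summarized in Table 1.

(1) **Explicit Convergence with a Fixed Batch Size:** With the adversary oracle and sampler of Kong et al., we reach an equilibrium in a number of iterations logarithmic in $1/\epsilon$ and $1/\delta$. We need neither differentiability nor compact support.

(2) **A Dimension-Free Leading Term:** For the defender's strategy, which is the output of DiffOracle, the number of targets enters only at order $\log(1/\epsilon)/\epsilon$.

(3) **Lower Bounds:** Both results are nearly optimal. In particular, finding an equilibrium is strictly harder than finding a near-optimal patrol.

| Result | Output | Total samples |
|---|---|---|
| DiffOracle | $4\epsilon$-equilibrium | finite, and $\Omega(\epsilon^{-2}\delta^{-5})$ |
| Theorem 5.1, Item 1 | $\epsilon$-equilibrium | $O\big((K\log\frac1\epsilon+\log\frac1\delta)/\epsilon^2\big)$ |
| Theorem 6.1, Item 1 | $\epsilon$-equilibrium | $\Omega\big((K+\log\frac1\delta)/\epsilon^2\big)$ |
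| Theorem 5.1, Item 2 | $\epsilon$-optimal patrol | $O\big(\frac{\log(1/\delta)}{\epsilon^2}+\frac{K\log(1/\epsilon)}{\sqrt\rho\,\epsilon}\big)$ |
| Theorem 6.1, Item 2 | $\epsilon$-optimal patrol | $\Omega\big(\frac{\log(1/\delta)}{\epsilon^2}+\frac{K}{\sqrt\rho\,\epsilon}\big)$ |

*Table 1: Utilities in $[0,1]$ and $\epsilon^2\lesssim\rho\le1/10$, with sampler constants omitted. The first two rows assume an adversary oracle. Proposition 5.3 removes this assumption from the second row at the cost of logarithmic factors.*

## 2 Related Works

**Double Oracle.** Adam et al. (2021) prove convergence in continuous games without a rate. Zhang and Sandholm (2024) give exponential lower bounds, and Li and Huang (2026) overcome one of these by changing the subgame solver. Exponential weights against a best-responding opponent (Freund and Schapire, 1999) is an alternative, but its iteration bound is of order $1/\epsilon^2$.

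**Noisy Cutting Planes.** Feldman et al. (2017) and Marsden et al. (2025) give stochastic cutting-plane methods. A recent preprint (arXiv:2612.37288) attains the optimal number of rounds for Lipschitz objectives, with batches of order $\epsilon^{-2}\log(T/\delta)$ over $T$ rounds. These guarantees concern the optimizing player only. An opponent's strategy can be recovered from the accuracy certificates of Nemirovski et al. (2010), which Gladin et al. (2023) extend to errors bounded uniformly over the domain. For bounded convex functions, however, sample averages need not have a distribution-free uniform error bound (Feldman, 2016).

We take the idea of a certificate from Nemirovski et al. We take the idea of querying the centroid of a softly updated log-concave density from Paes Leme et al. (2022). Our addition is a certificate with bounded weights and slack proportional to the number of iterations.

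**Distributionally Robust Optimization.** With samples from the nominal distribution, robustness can slow statistical rates (Duchi and Namkoong, 2021; Li, 2026). Fast rates are known under additional structure, for example for a regression loss (Sahu and Wells, 2025). We assume no curvature and instead use the tilted samples that the framework of Kong et al. already requires. The identity behind our fast rate is an instance of the central condition (van Erven et al., 2015).

## 3 Preliminaries on Twisted SMC

Let $p$ be the law of the attacker's action $z\in\mathcal Z$ under the diffusion model, with the context fixed. Our analysis allows any probability measure $p$. We write $\tau(\varphi)=\mathbb E_\tau\varphi$.

Twisted SMC (Wu et al., 2023) approximates a reweighting $\tau$ of $p$. Each particle follows a Markov chain $\zeta_0,\dots,\zeta_S$, whose state records consecutive denoising iterates, and receives positive weights $G_r(\zeta_r)$. The final state determines $z$, and the weights satisfy

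$$\tau(\varphi)=\frac1\alpha\,\mathbb E\Big[\varphi(z)\prod_{r=0}^SG_r(\zeta_r)\Big],\qquad \alpha=\mathbb E\prod_{r=0}^SG_r(\zeta_r).\tag{1}$$

The sampler runs $N$ particles with multinomial resampling between steps and returns their weighted empirical distribution $\hat\tau$. The error bound of Kong et al. rests on the weights being bounded. In that case we rescale them so that $G_r\le1$.

## 4 Problem Formulation

The defender chooses $x$ from a convex body $\mathcal X\subset\mathbb R^K$, such as the budget simplex $\{x\ge0:\sum_kx_k\le B\}$.

**Assumption 1.** The utility $u:\mathcal X\times\mathcal Z\to[0,M]$ is measurable in $z$, and continuous and concave in $x$.

**The Robust Game.** Fix $\rho>0$ and let $\mathcal T=\{\tau:D_{\rm KL}(\tau\|p)\le\rho\}$. For mixed strategies $\pi$ on $\mathcal X$ and $\sigma$ on $\mathcal T$, let $U(\pi,\sigma)$ be the expected utility. Define

$$F(\pi)=\inf_{\tau\in\mathcal T}U(\pi,\tau),\qquad v=\sup_\pi F(\pi).$$

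By Jensen's inequality and upper semicontinuity, $v=F(x^*)$ for some $x^*\in\mathcal X$. We call $\pi$ *$\epsilon$-optimal* if $F(\pi)\ge v-\epsilon$. We call $(\pi,\sigma)$ an *$\epsilon$-equilibrium* if

$$\max_xU(x,\sigma)-F(\pi)\le\epsilon.$$

In that case neither player gains more than $\epsilon$ by deviating, and $\pi$ is $\epsilon$-optimal. Throughout, $0<\epsilon<M$ and $0<\delta\le1/8$.

**Tilted Distributions.** Let $\tau_{x,\gamma}\propto p\,e^{-\gamma u(x,\cdot)}$. We call an independent draw from such a distribution a *tilted sample*. For fixed $x$ and $\gamma>0$, set

$$m(\gamma)=U(x,\tau_{x,\gamma}),\qquad k(\gamma)=D_{\rm KL}(\tau_{x,\gamma}\|p),\qquad \Lambda(x,\gamma)=-\frac{\log\mathbb E_pe^{-\gamma u(x,z)}+\rho}{\gamma}.$$

The Gibbs variational inequality and differentiation of the log-partition function give the standard relations

$$\Lambda(x,\gamma)\le F(x),\qquad m(\gamma)-\Lambda(x,\gamma)=\frac{\rho-k(\gamma)}{\gamma},\tag{2}$$

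$$k'(\gamma)=\gamma\operatorname{Var}_{\tau_{x,\gamma}}u(x,\cdot)\le\frac{\gamma M^2}4,\qquad k(\gamma)\le\frac{\gamma^2M^2}8,\tag{3}$$

$$\Lambda(x,\gamma)=\frac1\gamma\int_0^\gamma m(s)\,ds-\frac\rho\gamma.\tag{4}$$

By (2), a tilt with $k(\gamma)=\rho$ is an exact best response to $x$.

Equation (4) gives the path-sampling estimator of $\Lambda$ (Gelman and Meng, 1998). Draw $s$ uniformly from $[0,\gamma]$, draw $z\sim\tau_{x,s}$, and record $u(x,z)-\rho/\gamma$. By Hoeffding's inequality, the average of

$$n(\eta,\delta')=\big\lceil M^2\log(2/\delta')/(2\eta^2)\big\rceil$$

such values is within $\eta$ of $\Lambda(x,\gamma)$ with probability at least $1-\delta'$.

## 5 Robust Optimization with Soft Cuts

Section 5.1 presents the routine that replaces the subgame solver and the defender oracle. Section 5.2 builds two algorithms from it. Section 5.3 treats the sampler and the adversary oracle, and Section 5.4 gives the convergence rates.

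### 5.1 Soft Cuts

A cutting-plane method discards the points that look worse than its query. With noisy payoffs, we only reduce their weight. Write $a_+=\max\{a,0\}$.

> **Algorithm 1: Soft cuts** on a convex body $\mathcal Y\subset\mathbb R^d$
>
> 1. Set $H_0=0$.
> 2. For $t=1,\dots,T$:
>    - Let $y_t$ be the centroid of the density proportional to $e^{-H_{t-1}}$ on $\mathcal Y$.
>    - Receive a continuous concave function $D_t$ with $D_t(y_t)=0$.
>    - Set $H_t=H_{t-1}+(1-D_t)_+$.
> 3. Choose $\lambda\in[0,1]^T$ maximizing $\min_{y\in\mathcal Y}\sum_t\lambda_t(1-D_t(y))$.
> 4. Return $\bar\lambda=\lambda/\sum_t\lambda_t$.

**Proposition 5.1.** *Suppose that $D_t\ge-R$ for all $t$ and that $T\ge20d\log(20(1+R))$. Then $\lambda\ne0$ and*

$$\sum_t\lambda_tD_t(y)\le\sum_t\lambda_t-\frac T{10}\qquad\text{for all }y\in\mathcal Y.\tag{5}$$

*Proof.* See Appendix A.

The proposition holds for every sequence of cuts. Since $\lambda_t\le1$, the slack $T/10$ absorbs errors of small average size, however $\lambda$ depends on them.

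An exact centroid is unnecessary. It suffices that every halfspace containing $y_t$ has mass at least $1/3$, and such points can be found by log-concave sampling (Lovász and Vempala, 2007). Step 3 is a convex-concave problem that uses no new samples.

### 5.2 Algorithm Flow

**Equilibrium.** We call $\tau$ an *admissible response* to $x$ if $\tau\in\mathcal T$ and $U(x,\tau)\le F(x)+\epsilon/2$. The exact adversary oracle of Kong et al. supplies one.

> **Algorithm 2: Equilibrium**
>
> 1. Run Algorithm 1 on $\mathcal X$. At the query $x_t$, obtain an admissible response $\tau_t$, draw an $N$-particle approximation $\hat\tau_t$, and use
> $$D_t(x)=\frac2\epsilon\big(U(x,\hat\tau_t)-U(x_t,\hat\tau_t)\big).$$
> 2. Return $(\pi_T,\sigma_T)$, where $\pi_T$ plays $x_t$ with probability $\bar\lambda_t$ and $\sigma_T$ plays $\tau_t$ with probability $\bar\lambda_t$.

Each adversary distribution is sampled only once.

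**Defender Strategy.** The second algorithm narrows an interval containing $v$. At each stage it searches for a pair $(x,\gamma)$ with $\Lambda(x,\gamma)$ at least the midpoint of the interval. The search uses small batches, and only its final candidate is evaluated accurately.

> **Algorithm 3: Defender strategy**
>
> Set $\gamma_-=\sqrt{8\rho}/M$, $J=\lceil\log_{4/3}(M/\epsilon)\rceil$ and $\underline v=0$. Choose any $\hat x\in\mathcal X$. For $j=0,\dots,J-1$:
>
> 1. Set $w_j=(3/4)^jM$, $\ \eta=w_j/8$, $\ \ell=\underline v+w_j/2$, $\ \gamma_+=\gamma_-+\rho/\eta$, and $\delta_j=2^{j-J-1}\delta$.
> 2. Set $N_j=\lceil10/(\gamma_-\eta)\rceil$, $\ R_j=N_j\gamma_+M/5$, and
> $$T_j=\big\lceil20(K+1)\log(20(1+R_j))+4\log(1/\delta_j)\big\rceil.$$
> 3. Let $\mathcal Y=\{(\gamma x,\gamma):x\in\mathcal X,\ \gamma_-\le\gamma\le\gamma_+\}$. For $y=(\gamma x,\gamma)$, define $a(y,z)=\gamma(u(x,z)-\ell)$.
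> 4. Run Algorithm 1 on $\mathcal Y$ for $T_j$ iterations. At $y_t=(\gamma_tx_t,\gamma_t)$, draw $z_{t,1},\dots,z_{t,N_j}$ independently from $\tau_{x_t,\gamma_t}$, and use
> $$D_t(y)=\frac1{10}\sum_{i=1}^{N_j}\big(a(y,z_{t,i})-a(y_t,z_{t,i})\big).$$
> 5. Write $\bar y=\sum_t\bar\lambda_ty_t$ as $(\bar\gamma\bar x,\bar\gamma)$. Estimate $\Lambda(\bar x,\bar\gamma)$ from $n(\eta,\delta_j)$ tilted samples.
> 6. If the estimate is at least $\ell-\eta$, set $\hat x=\bar x$ and increase $\underline v$ by $w_j/4$.
>
> Return $\hat x$.

The function $a(\cdot,z)$ is the perspective of a concave function, so these cuts are concave. Algorithm 3 uses no best-response oracle.

### 5.3 Sampling and the Adversary Oracle

Algorithm 2 allows biased estimates and dependent particles. It needs only the following property.

**Assumption 2.** There is a constant $C$ such that, at each call to the sampler and conditionally on the past, every measurable $\varphi:\mathcal Z\to[0,1]$ satisfies

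$$\mathbb E\exp\Big(\sqrt{N/C}\;|\hat\tau(\varphi)-\tau(\varphi)|\Big)\le2.$$

The next proposition is a standard particle estimate (cf. Del Moral, 2004), which we prove for completeness.

**Proposition 5.2.** *Independent sampling satisfies Assumption 2 with $C=1$. Twisted SMC with $0<G_r\le1$ satisfies it with $C=9^{S+1}/\alpha^2$. In the latter case, an exact sample from $\tau$ can be obtained from $1/\alpha$ trajectories in expectation.*

*Proof.* See Appendix B.

Like Kong et al., we use one sampler constant for all the distributions encountered. Theirs controls a second moment and ours an exponential moment, so the two values may differ.

Their oracle also presupposes the Lagrange multiplier of the KL constraint. A suitable multiplier can be found from samples.

**Proposition 5.3.** *Let $J'=\lceil\log_2(11(1+4\rho M^2/\epsilon^2))\rceil+1$. Given $x$, one can use $O(J'M^2\log(J'/\delta')/\epsilon^2)$ tilted samples to find $\gamma$ such that $\tau_{x,\gamma}$ is an admissible response with probability at least $1-\delta'$.*

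*Proof.* See Appendix C.

### 5.4 Convergence Analysis

**Theorem 5.1.** *Suppose that Assumption 1 holds.*

- ***Item 1:*** *Under Assumption 2, run Algorithm 2 with $N=\lceil3600\,CM^2/\epsilon^2\rceil$. With probability at least $1-\delta$, the pair $(\pi_T,\sigma_T)$ is an $\epsilon$-equilibrium simultaneously for all*
$$T\ge T_0=\big\lceil20K\log(60M/\epsilon)+4\log(1/\delta)\big\rceil.$$

- ***Item 2:*** *Let $L=\log((2+\rho)M/\epsilon)$. With probability at least $1-\delta$, Algorithm 3 returns an $\epsilon$-optimal strategy. The number of tilted samples it uses is*
$$O\left(\frac{M^2\log(1/\delta)}{\epsilon^2}+\Big(KL+\log\frac1\delta\Big)\Big(L+\frac M{\sqrt\rho\,\epsilon}\Big)\right).$$
*For $\epsilon^2/M^2\le\rho\le1$, this is*
$$O\left(\frac{M^2\log(1/\delta)}{\epsilon^2}+\frac{KML}{\sqrt\rho\,\epsilon}\right).$$

*All implied constants are absolute.*

*Proof outline.* The complete proof is in Appendix D.

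- **Step 1:** Proposition 5.1 certifies the output for the sampled payoffs, with slack $T/10$.
- **Step 2:** For Item 1, a supermartingale averaged over $\mathcal X$ shows that every deviation lies near a point with small cumulative error. Concavity transfers the certificate from that point to the deviation.
- **Step 3:** For Item 2, each $10D_t(y)$ is a log-likelihood ratio up to normalization. Its downward error has an exponential tail that does not depend on the batch size, while its signal grows linearly with the batch size.

The iterates in Item 1 do not depend on $\delta$. Hence, almost surely, all but finitely many outputs are $\epsilon$-equilibria, without passing to a subsequence. Combining Item 1 with Proposition 5.3 at $\delta'=\delta/T_0$ gives an $\epsilon$-equilibrium with probability $1-2\delta$ from $\tilde O(KM^2/\epsilon^2)$ tilted samples alone, where $\tilde O$ hides logarithms.

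The theorem counts iterations and samples, not arithmetic. The constant $C$ and the cost of one tilted sample can be very large for strong tilts, and Algorithm 3 may use $\gamma$ up to $\gamma_-+8\rho/\epsilon$. We claim no rate for the unmodified DiffOracle.

## 6 Lower Bounds

We give the algorithm more power than tilted sampling. It knows $u$, $\mathcal X$ and $\rho$, but not $p$. At each step it may choose any positive function $W$ and receive a fresh sample from $p^W\propto Wp$.

As in DiffOracle, an adversary strategy is reported as a finite mixture of reweightings of $p$. The report lists the functions $W$ and their probabilities, and it is valid only if every listed $p^W$ lies in $\mathcal T$.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $K\ge1$, $0<\rho\le1/10$ and $\epsilon\le c\sqrt\rho\,M$. Suppose a randomized algorithm draws at most $n$ samples and succeeds with probability at least $1-\delta$ whenever $\mathcal X$ is a budget simplex, $\mathcal Z$ is finite, and $u$ is smooth in $x$ and satisfies Assumption 1.*

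- ***Item 1:*** *If success means returning an $\epsilon$-equilibrium, then*
$$n\ge c\,\frac{(K+\log(1/\delta))M^2}{\epsilon^2}.$$
- ***Item 2:*** *If success means returning an $\epsilon$-optimal mixed strategy, then*
$$n\ge c\left(\frac{M^2\log(1/\delta)}{\epsilon^2}+\frac{KM}{\sqrt\rho\,\epsilon}\right).$$

*Proof.* See Appendix E.

When $\rho$ is of order $\epsilon^2/M^2$, both tasks cost about $KM^2/\epsilon^2$ samples. As $\rho$ grows, the defender's task becomes easier, while the equilibrium task does not. For fixed $\rho$ and $\delta$ and small $\epsilon$, the ratio of the two costs is $\Omega(K)$.

## 7 Conclusion

We gave explicit rates for the KL-robust patrol game and showed that they are nearly optimal. A fixed batch size suffices for an equilibrium, and the leading cost of a patrol strategy is independent of the number of targets. The remaining logarithmic gaps and the optimal dependence on large radii are open.

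# Appendix

## A Proof of Proposition 5.1

We use the following form of Grünbaum's inequality: a log-concave density assigns mass at least $1/e$ to every halfspace containing its centroid (Lovász and Vempala, 2007, Lemma 5.12).

Let $\nu$ be the uniform distribution on $\mathcal Y$, and let $\mu_t\propto e^{-H_{t-1}}\nu$. Each $H_t$ is convex, so $\mu_t$ is log-concave. The convex set $\{D_t>0\}$ excludes $y_t$, so it lies in a closed halfspace whose boundary passes through $y_t$. Hyperplanes have measure zero, and therefore $\mu_t(D_t\le0)\ge1/3$.

On $\{D_t\le0\}$ we have $H_t-H_{t-1}\ge1$, and elsewhere $H_t-H_{t-1}\ge0$. Hence

$$\frac{\int e^{-H_t}d\nu}{\int e^{-H_{t-1}}d\nu}\le\frac23+\frac1{3e}<e^{-1/5},\qquad\text{so}\qquad\int e^{-H_T}d\nu\le e^{-T/5}.$$

Let $y^\circ$ minimize $H_T$, and put $\theta=1/(20(1+R))$. The set $A=(1-\theta)y^\circ+\theta\mathcal Y$ has $\nu(A)=\theta^d\ge e^{-T/20}$. Since $H_T$ is convex and $0\le H_T\le T(1+R)$, we have $H_T\le H_T(y^\circ)+T/20$ on $A$. Thus

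$$e^{-H_T(y^\circ)-T/10}\le\int e^{-H_T}d\nu\le e^{-T/5},$$

which gives $\min H_T\ge T/10$.

Finally, $H_T(y)=\max_{\lambda\in[0,1]^T}\sum_t\lambda_t(1-D_t(y))$. This sum is continuous, linear in $\lambda$ and convex in $y$, and both domains are compact and convex. By the minimax theorem, the value in Step 3 of Algorithm 1 equals $\min H_T$. This proves (5), which also rules out $\lambda=0$. ∎

## B Proof of Proposition 5.2

We use the Orlicz norm $\|X\|=\inf\{s>0:\mathbb Ee^{|X|/s}\le2\}$. Let $X$ be the centered average of $N$ independent variables in $[0,1]$. Hoeffding's lemma gives $\mathbb Ee^{2\sqrt N|X|}\le2e^{1/2}<4$, so $\|X\|\le N^{-1/2}$ by Jensen's inequality. This proves the first claim.

For SMC, let $\eta_r$ be the law of $\zeta_r$ after reweighting the chain by $\prod_{i<r}G_i$. Let $\hat\eta_r$ be the unweighted empirical distribution of the particles at step $r$. Define

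$$g_r=\eta_r(G_r)\le1,\qquad c_r=\sup_{0\le\varphi\le1}\|\hat\eta_r(\varphi)-\eta_r(\varphi)\|.$$

Then $\prod_rg_r=\alpha$ and $c_0\le N^{-1/2}$. For $0\le\varphi\le1$,

$$\left|\frac{\hat\eta_r(G_r\varphi)}{\hat\eta_r(G_r)}-\frac{\eta_r(G_r\varphi)}{g_r}\right|\le\frac{|(\hat\eta_r-\eta_r)(G_r\varphi)|+|(\hat\eta_r-\eta_r)(G_r)|}{g_r},$$

because the first ratio lies in $[0,1]$. So the error after weighting has norm at most $2c_r/g_r$.

Given the past, the next particles are independent draws from the weighted distribution followed by the Markov kernel. The kernel preserves the class of $[0,1]$-valued test functions. Therefore $c_{r+1}\le N^{-1/2}+2c_r/g_r$, and by induction $c_r\le N^{-1/2}\prod_{i<r}(3/g_i)$. The output error has norm at most $2c_S/g_S\le3^{S+1}/(\alpha\sqrt N)$, as claimed.

For an exact sample, simulate one trajectory and accept it with probability $\prod_rG_r(\zeta_r)$. By (1), it is accepted with probability $\alpha$, and the accepted $z$ has law $\tau$. ∎

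## C Proof of Proposition 5.3

Put $\eta=\epsilon/2$ and $g(\gamma)=m(\gamma)-\Lambda(x,\gamma)=(\rho-k(\gamma))/\gamma$. By (2), the tilt is admissible whenever $0\le g(\gamma)\le\eta$.

Start from $[a,b]=[0,b_0]$ with $b_0=3\rho/\eta$. At the midpoint $\gamma$, estimate $g(\gamma)$ within $\eta/8$, with failure probability $\delta'/J'$. This takes $O(M^2\log(J'/\delta')/\eta^2)$ samples. Then:

- If the estimate lies in $[\eta/4,3\eta/4]$, return $\gamma$.
- If it is larger, set $a=\gamma$.
- If it is smaller, set $b=\gamma$.

Stop after $J'$ tests in any case. Suppose all estimates are accurate. A value returned by the first rule is then admissible, so it remains to bound the number of halvings. The endpoints always satisfy

$$k(a)\le\rho-5\eta a/8,\qquad k(b)\ge\rho-3\eta b/8.$$

The second inequality and (3) give $b\ge\min\{\rho/\eta,\sqrt\rho/M\}$. Subtracting the two inequalities and using (3) again gives

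$$\frac{\eta b}4-\frac{5\eta(b-a)}8\le k(b)-k(a)\le\frac{M^2b(b-a)}4.$$

With $r=\sqrt\rho M/\eta$, it follows that

$$\frac{b_0}{b-a}\le\frac{b_0M^2}{\eta}+\frac{5b_0}{2b}\le3r^2+\frac{15}2\max\{1,r\}\le11(1+r^2).$$

Thus at most $J'-1$ halvings can occur, and the first rule applies within $J'$ tests. ∎

## D Proof of Theorem 5.1

**Proof of Item 1.** Write $f_t=U(\cdot,\tau_t)$ and $\hat f_t=U(\cdot,\hat\tau_t)$, and define

$$e_t(x)=|\hat f_t(x)-f_t(x)|+|\hat f_t(x_t)-f_t(x_t)|.$$

Condition on everything before the $t$-th call to the sampler. By Assumption 2, the choice of $N$, and the Cauchy–Schwarz inequality, $\mathbb Ee^{30e_t(x)/\epsilon}\le2$ for every fixed $x$. With $\nu$ uniform on $\mathcal X$, Tonelli's theorem shows that

$$Z_T=2^{-T}\int\exp\Big(\frac{30}\epsilon\sum_{t\le T}e_t(x)\Big)\,d\nu(x)$$

is a nonnegative supermartingale with $Z_0=1$. By Ville's maximal inequality, $\sup_TZ_T\le1/\delta$ with probability at least $1-\delta$. The rest of the argument is deterministic on this event.

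Fix $T\ge T_0$ and any deviation $x^\dagger\in\mathcal X$. Let $\theta=\epsilon/(60M)$ and $A=(1-\theta)x^\dagger+\theta\mathcal X$. Since $\nu(A)=\theta^K$, some $x\in A$ satisfies

$$\frac{30}\epsilon\sum_te_t(x)\le T\log2+K\log\frac1\theta+\log\frac1\delta\le T\log2+\frac T4\le T.$$

Each $f_t$ is concave with values in $[0,M]$, so $f_t(x^\dagger)\le f_t(x)+\epsilon/60$.

Proposition 5.1 applies with $R=2M/\epsilon$, because $20(1+R)\le60M/\epsilon$. Using (5) at $x$ and $0\le\lambda_t\le1$, we obtain

$$\sum_t\lambda_t\big(f_t(x^\dagger)-f_t(x_t)\big)\le\frac\epsilon2\sum_t\lambda_t-\frac{\epsilon T}{20}+\frac{\epsilon T}{30}+\frac{\epsilon T}{60}=\frac\epsilon2\sum_t\lambda_t.$$

Divide by $\sum_t\lambda_t$. Admissibility, which is used only here, gives $\tau_t\in\mathcal T$ and

$$U(x^\dagger,\sigma_T)\le\sum_t\bar\lambda_tf_t(x_t)+\frac\epsilon2\le\sum_t\bar\lambda_tF(x_t)+\epsilon\le F(\pi_T)+\epsilon.$$

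Since $x^\dagger$ was arbitrary, Item 1 follows. ∎

**Proof of Item 2.** Fix a stage $j$ and condition on the earlier stages. The intervals $[\underline v,\underline v+w_j]$ are nested in $[0,M]$, so $|a|\le\gamma_+M$ and $D_t\ge-R_j$. Thus Proposition 5.1 applies. For $y=(\gamma x,\gamma)$, define

$$\Psi(y)=-\log\mathbb E_pe^{-a(y,z)}-\rho=\gamma\big(\Lambda(x,\gamma)-\ell\big).$$

This function is continuous. It is concave by Hölder's inequality and the concavity of $a(\cdot,z)$. Let $y^*$ maximize it over $\mathcal Y$.

*The search nearly maximizes $\Psi$.* The distribution $\tau_{x_t,\gamma_t}$ is proportional to $p\,e^{-a(y_t,\cdot)}$. Therefore

$$\mathbb E_{z\sim\tau_{x_t,\gamma_t}}e^{a(y_t,z)-a(y^*,z)}=\frac{\mathbb E_pe^{-a(y^*,z)}}{\mathbb E_pe^{-a(y_t,z)}}=e^{\Psi(y_t)-\Psi(y^*)}.$$

Define

$$\xi_t=N_j\big(\Psi(y^*)-\Psi(y_t)\big)-10D_t(y^*).$$

Conditionally on the past, $\mathbb Ee^{\xi_t}=1$, and hence $\mathbb Ee^{(\xi_t)_+}\le2$. By Markov's inequality, $\sum_t(\xi_t)_+\le T_j$ except with probability $(2/e)^{T_j}\le\delta_j$. On this event, (5) gives

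$$N_j\sum_t\lambda_t\big(\Psi(y^*)-\Psi(y_t)\big)=10\sum_t\lambda_tD_t(y^*)+\sum_t\lambda_t\xi_t\le10\sum_t\lambda_t.$$

By concavity,

$$\Psi(\bar y)\ge\Psi(y^*)-10/N_j\ge\Psi(y^*)-\gamma_-\eta.\tag{6}$$

*The range of tilts is sufficient.* We claim that $\Lambda(x^*,\gamma)\ge v-\eta$ for some $\gamma\in[\gamma_-,\gamma_+]$. Consider $m$ and $k$ at $x^*$. By (3), $k(\gamma_-)\le\rho$. If $k(\gamma)=\rho$ somewhere in the interval, then (2) gives $\Lambda(x^*,\gamma)=v$. Otherwise $k(\gamma_+)<\rho$ by continuity. Then $m(\gamma_+)\ge v$, and (2) gives $\Lambda(x^*,\gamma_+)\ge v-\rho/\gamma_+\ge v-\eta$. This proves the claim.

If $v\ge\ell+2\eta$, the claim yields $\Psi(y^*)\ge\gamma_-\eta$. Together with (6), this shows that

$$v\ge\ell+2\eta\quad\Longrightarrow\quad\Lambda(\bar x,\bar\gamma)\ge\ell.\tag{7}$$

*The interval remains valid.* With probability at least $1-2\sum_j\delta_j\ge1-\delta$, every stage satisfies (7) and has an estimate accurate to $\eta$. On this event we show by induction that, at the start of stage $j$,

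$$\underline v\le F(\hat x)\le v\le\underline v+w_j.$$

This holds for $j=0$. If the test in Step 6 passes, then

$$F(\bar x)\ge\Lambda(\bar x,\bar\gamma)\ge\ell-2\eta=\underline v+w_j/4.$$

If it fails, then $\Lambda(\bar x,\bar\gamma)<\ell$, and (7) gives $v<\ell+2\eta=\underline v+3w_j/4$. In both cases the statement holds for $j+1$. At termination, $v-F(\hat x)\le w_J\le\epsilon$.

*Sample count.* For $i=J-1-j$, we have $w_j>(4/3)^i\epsilon$ and $\log(2/\delta_j)=\log(1/\delta)+(i+3)\log2$. The evaluations therefore use

$$O\Big(\frac{M^2}{\epsilon^2}\sum_{i\ge0}(9/16)^i\big(\log(1/\delta)+i+1\big)\Big)=O\Big(\frac{M^2\log(1/\delta)}{\epsilon^2}\Big)$$

samples. The searches use $\sum_jT_jN_j$ samples. Here $R_j=O((1+\rho)M^2/\epsilon^2)$ and $J=O(L)$, so $T_j=O(KL+\log(1/\delta))$. A geometric sum gives $\sum_jN_j=O(L+M/(\sqrt\rho\,\epsilon))$. This proves the general bound.

If $\epsilon^2/M^2\le\rho\le1$, then $L=O(M/(\sqrt\rho\,\epsilon))$ and $M/(\sqrt\rho\,\epsilon)\le M^2/\epsilon^2$, which gives the simplified bound. ∎

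## E Proof of Theorem 6.1

Rescale utilities so that $M=2$. We use the Pinsker, Bretagnolle–Huber, Fano and Varshamov–Gilbert inequalities (see Tsybakov, 2009). Let $\mathrm{kl}$ denote the KL divergence between Bernoulli distributions, and define

$$V_q(r)=\min\{t\in[0,1]:\mathrm{kl}(t,q)\le r\},\qquad V=V_{1/2}.$$

**Information per sample.** Suppose that $\phi=\log(p'/p)$ satisfies $|\phi|\le\theta$. For every $W$, Hoeffding's lemma gives

$$D_{\rm KL}(p^W\|p'^W)=\log p^W(e^\phi)-p^W(\phi)\le\theta^2/2.$$

By the chain rule, the laws of the algorithm's transcript under $p$ and $p'$ have divergence at most $n\theta^2/2$.

**The confidence term.** Let $B=1$, $z\sim\mathrm{Ber}(q)$, and $u(x,z)=x_1z+(1-x_1)V(\rho)$. Then

$$F(\pi)=V(\rho)+\pi(x_1)\big(V_q(\rho)-V(\rho)\big),$$

where $\pi(x_1)$ is the mean of $x_1$ under $\pi$. For $q\in[0.45,0.55]$, Pinsker's inequality gives $V_q(\rho)>0.2$. Differentiating $\mathrm{kl}(V_q(\rho),q)=\rho$ and applying the mean value theorem to the logit function gives

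$$\partial_qV_q(\rho)=\frac{\xi(1-\xi)}{q(1-q)}>\frac12\qquad\text{for some }\xi\in[V_q(\rho),q].$$

Take $q_\pm=1/2\pm6\epsilon$, which lie in this range when $c$ is small. An $\epsilon$-optimal strategy has $\pi(x_1)>2/3$ under $q_+$ and $\pi(x_1)<1/3$ under $q_-$. So the algorithm distinguishes the two instances, for which $\theta=O(\epsilon)$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-n\theta^2/2}$. Since $\delta\le1/8$,

$$n=\Omega(\log(1/\delta)/\epsilon^2).$$

This bound applies to both items. Since $\epsilon\le\sqrt\rho$, it proves the theorem when $K<32$. It remains to prove the terms involving $K$ for $K\ge32$.

**A family of instances.** Let $d=\lfloor K/2\rfloor\ge16$ and $B=d$. Index $2d$ of the targets by $(i,s)\in[d]\times\{\pm1\}$. Choose a smooth concave function $h:[0,\infty)\to[0,1]$ with $h(t)=t$ on $[0,3/4]$. In particular, $h(t)\le t$ everywhere. For $z=(i,s,\omega)$ with $\omega\in\{0,1\}$, set

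$$u(x,z)=h(x_{i,s})+\omega.$$

For $b\in\{\pm1\}^d$ and $0<\theta\le\sqrt\rho$, define

$$P_b(i,s)=\frac{e^{\theta sb_i/2}}{2d\cosh(\theta/2)},\qquad p_b=P_b\otimes\mathrm{Ber}(1/2).$$

Let $P_0$ be the uniform distribution on these targets, and put

$$\kappa=D_{\rm KL}(P_0\|P_b)=\log\cosh(\theta/2)\in[\theta^2/10,\ \theta^2/8].$$

There is a set $\mathcal B\subset\{\pm1\}^d$ with $\log|\mathcal B|\ge d/8$ and pairwise Hamming distances at least $d/4$. Suppose that no output succeeds for two distinct members of $\mathcal B$. Since $|\log(p_{b'}/p_b)|\le\theta$, Fano's inequality gives $n\theta^2/2+\log2\ge7d/64$, and hence

$$n\ge d/(8\theta^2).\tag{8}$$

We will verify this separation for each item, with a suitable $\theta$.

**The value of the game.** For $0<r\le1/10$, let $\gamma(r)=\log((1-V(r))/V(r))$. Then

$$V'(r)=-1/\gamma(r),\qquad\sqrt{8r}\le\gamma(r)\le4\sqrt r.\tag{9}$$

The lower bound is (3) for a Bernoulli variable. For the upper bound, Pinsker's inequality gives $1/2-V(r)\le\sqrt{r/2}$, and the logit function has derivative at most $5$ on $[V(r),1/2]$.

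Let $\tau^*=P_0\otimes\mathrm{Ber}(V(\rho-\kappa))$. Its divergence from $p_b$ is exactly $\rho$. By the budget constraint, $U(x,\tau^*)\le1/2+V(\rho-\kappa)$ for every $x$.

Conversely, put $\gamma=\gamma(\rho-\kappa)\ge\sqrt{7\rho}\ge2\theta$ and $x_{i,s}=1/2+\theta sb_i/(2\gamma)$. This allocation is feasible, its entries lie in $[1/4,3/4]$, and $\tau_{x,\gamma}=\tau^*$. By (2), $F(x)=U(x,\tau^*)$. Thus every instance has the same value,

$$v=1/2+V(\rho-\kappa).$$

**Proof of Item 1.** Take $\theta=1300\epsilon$. For small $c$, we have $\theta\le\sqrt\rho$, and (9) gives

$$v\le\tfrac12+V(\rho)+\kappa/\sqrt{7\rho}\le\tfrac12+V(\rho)+\epsilon.$$

Suppose one output succeeds for distinct $b,b'\in\mathcal B$. Let $\psi(i,s)=s(b_i'-b_i)/2\in\{0,\pm1\}$, so that $p_{b'}=e^{\theta\psi}p_b$. Let $\bar\sigma$ and $\bar\sigma'$ be the laws of $z$ under the reported adversary strategy in the two instances.

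The allocations $1/2\pm\psi/4$ are feasible, and $\bar\sigma(\omega)\ge V(\rho)$ by data processing. The equilibrium condition therefore gives

$$\tfrac12+V(\rho)+\tfrac14|\bar\sigma(\psi)|\le v+\epsilon.$$

Hence $|\bar\sigma(\psi)|\le8\epsilon$, and likewise $|\bar\sigma'(\psi)|\le8\epsilon$.

Now consider one reported component $\tau=p_b^W$. Each level set of $\psi$ has $p_b$-mass at most $3/4$. Since $\mathrm{kl}(0.95,0.75)>1/10\ge\rho$, each has $\tau$-mass at most $0.95$. Two independent values of $\psi$ thus differ with probability at least $1/20$, so $\operatorname{Var}_\tau\psi\ge1/40$.

For $0\le r\le\theta$, the distribution $\tau_r\propto e^{r\psi}\tau$ satisfies $\tau_r\ge e^{-2\theta}\tau\ge\tau/2$. Therefore $\operatorname{Var}_{\tau_r}\psi\ge1/80$, and

$$p_{b'}^W(\psi)-p_b^W(\psi)=\int_0^\theta\operatorname{Var}_{\tau_r}\psi\,dr\ge\frac\theta{80}>16\epsilon.$$

Averaging over the components gives $\bar\sigma'(\psi)-\bar\sigma(\psi)>16\epsilon$, a contradiction. So (8) applies and gives $n=\Omega(K/\epsilon^2)$.

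**Proof of Item 2.** Take $\theta^2=200\epsilon\sqrt\rho$, which is at most $\rho$ for small $c$. Fix distinct $b,b'\in\mathcal B$. Let $Q$ equal $P_b$ on the targets $(i,s)$ with $b_i\ne b_i'$, and equal $P_0$ on the others. Define $Q'$ from $P_{b'}$ in the same way. Then

$$Q+Q'=2P_0,\qquad D_{\rm KL}(Q\|P_b)=D_{\rm KL}(Q'\|P_{b'})\le3\kappa/4.$$

The products of $Q$ and $Q'$ with $\mathrm{Ber}(V(\rho-3\kappa/4))$ are thus feasible for the adversary in the respective instances. Write $F_b$ and $F_{b'}$ for the two objectives. For every mixed strategy $\pi$, the budget constraint and (9) give

$$F_b(\pi)+F_{b'}(\pi)\le1+2V(\rho-3\kappa/4)\le2v-\frac{\kappa}{8\sqrt\rho}<2v-2\epsilon.$$

No strategy is $\epsilon$-optimal for both instances, so (8) gives $n=\Omega(K/(\sqrt\rho\,\epsilon))$.

Combining each of these bounds with the confidence term and restoring the scale $M$ completes the proof. ∎
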